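\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\inpro}[2]{\langle #1,#2\rangle}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
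\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Inexact Proximal Langevin Sampling Mixes at a Dimension-Free Rate,\\ Doubly Exponential in the Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal Langevin algorithms for non-smooth posteriors often compute proximal points only up to a tolerance $\epsilon$ in the duality gap. The bias caused by these errors is known to be bounded. We ask how long the resulting Markov chain can remember its starting point. An inexact proximal mapping need not be continuous, monotone or a gradient, so the contraction arguments for the exact algorithm do not apply. For a $\lambda$-strongly convex data term, a Lipschitz regularizer and step sizes $\gamma$ below an explicit threshold, we prove convergence in total variation at the rate $\lambda\gamma\exp(-Ce^{5\epsilon})$ with an absolute constant $C$. This holds for every tolerance, every dimension and every measurable choice of inexact proximal points. The double exponential is necessary: for a weighted $\ell^1$ prior we construct inexact proximal points that slow the chain down by a factor $\exp(e^{c\epsilon})$. The upper bound rests on a dimension-free weak Harnack inequality for diffusions whose drift is given by arbitrary $\epsilon$-subgradients of a convex potential.
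\end{abstract}

\textbf{Keywords.} Langevin Sampling, Inexact Proximal Mapping, Mixing Time, Harnack Inequality

\textbf{MSC codes.} 65C05, 65C40, 60J22, 60J60, 35B65

\section{Introduction}
Posterior distributions in imaging typically have a density proportional to $\exp(-F-G)$, with a smooth data term $F$ and a convex, non-smooth regularizer $G$. The proximal gradient Langevin algorithm (PGLA) samples from them by alternating a gradient step in $F$, a Gaussian perturbation and a proximal step in $G$ \cite{DMM,SR}. For total variation and similar regularizers, the last step is an optimization problem that has to be stopped early. Ehrhardt, Kuger and Sch\"onlieb \cite{EKS} analyzed PGLA when this problem is solved up to a duality gap $\epsilon$. If $F$ is $\lambda$-strongly convex, the errors add at most $2\epsilon/\lambda$ to their bound on the squared Wasserstein distance to the posterior.

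Such a bound confines the laws of the samples to a neighbourhood of the posterior. It does not say whether they settle down there in a reasonable time. This matters because posterior statistics are computed from a single long run. The Gaussian noise does make the chain ergodic, but the rate given by a one-step minorization degenerates as the dimension grows or the step size shrinks. Moreover, the errors are a function of the current state, so they could act as a feedback that keeps the chain in one part of the posterior. We therefore ask: \emph{can inexact proximal points make a log-concave sampler metastable, and is the slowdown bounded in terms of $\epsilon$ alone?} The answer to both parts is yes. For small step sizes, the worst slowdown is $\exp(e^{\Theta(\epsilon)})$ as $\epsilon\to\infty$.

Section~\ref{sec:setup} fixes the setting and treats small tolerances. Section~\ref{sec:theory} proves the Harnack inequality and the convergence theorem for arbitrary tolerances. Section~\ref{sec:lower} contains the slowly mixing example.

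\subsection{Related Work}
Bias bounds for inexact Langevin algorithms were obtained in \cite{DK} for gradient errors, in \cite{EKS} for the errors considered here, and in \cite{GKMA} for proximal errors controlled by a residual. Convergence of the exact algorithm to its own stationary distribution is well understood \cite{AT,DD}. The recent work \cite{WL} proves uniqueness of the stationary distribution of an exact implicit scheme for certain imaging models, and does not assert it for the inexact implementation. We know of no earlier dimension-free mixing bound for the error model of \cite{EKS}.

The usual tools for perturbed dynamics are reflection and sticky couplings \cite{Eberle,EM,DD,DEEGM}. If $G$ is $M$-Lipschitz, the errors can be treated as a drift of size $2M$. This gives rates that are exponentially small in $M^2/\lambda$, and $M^2$ is proportional to the dimension for $\ell^1$ and total variation priors. We show in Section~\ref{sec:small} that reflection coupling does better for small $\epsilon$, and explain why the argument stops at $\epsilon=2$. The Holley--Stroock principle \cite{HS} is dimension-free, but needs a perturbation of gradient type with a bounded potential. For a quadratic potential with Hessian $A$, our perturbations have the form $A^{1/2}b(x)$ with $b$ bounded. This is the critical class of drifts in the theory of stochastic evolution equations \cite{Priola}.

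Our proof belongs instead to the regularity theory of Krylov and Safonov \cite{KS}. Computing Jacobians on the contact set of paraboloids is due to Cabr\'e \cite{Cabre} and Savin \cite{Savin}; see \cite{WZ} for weighted measures and \cite{Tso} for the treatment of the time variable. The subsequent barrier and covering arguments depend on the dimension, and so does the covering-free proof of Mooney \cite{Mooney}. We replace them by a bound summed over all scales and by an obstacle problem. Obstacle problems were used as a dimension-free substitute for the Calder\'on--Zygmund decomposition by Ouyang, Spector and Stockdale \cite{OSS}, and in Gaussian space in \cite{CCLZ}.

\subsection{Contributions}
We prove that a diffusion driven by $\epsilon$-subgradients of a convex potential spends a fraction at least $\exp(-e^{5\epsilon+11})$ of its time in every set of target probability greater than $1/4$ (Theorem~\ref{thm:harnack}). No strong convexity is needed for this. We deduce that inexact PGLA forgets its initial distribution at the rate $\lambda\gamma\exp(-Ce^{5\epsilon})$, even if the inexact mapping changes at every step (Theorem~\ref{thm:main}). We then show that this rate is optimal up to the constant in front of $\epsilon$, already for a product target and a fixed inexact mapping (Theorem~\ref{thm:lower}).

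\section{The Inexact Algorithm as a Markov Chain}\label{sec:setup}

\subsection{Problem Formulation}
The target is the probability measure $\mu^\ast\propto\exp(-F-G)$ on $\bbR^d$. We write $\calW_2$ for the Wasserstein distance and $\tv{\mu-\nu}=\sup_E|\mu(E)-\nu(E)|$.

\begin{assumption}\label{ass:1}
$F$ is $\lambda$-strongly convex with $\lambda>0$, and $\nabla F$ is $L$-Lipschitz. $G$ is proper, convex and lower semicontinuous.
\end{assumption}

\begin{assumption}\label{ass:2}
$G$ is finite and $M$-Lipschitz. We set $\Lambda:=L+M^2$.
\end{assumption}

Recall that $q\in\partial_\epsilon G(x)$ means $G(x')\ge G(x)+\inpro{q}{x'-x}-\epsilon$ for all $x'$. Adding two such inequalities gives
\begin{equation}\label{eq:monotone}
\inpro{q-q'}{x-x'}\ge-\epsilon-\epsilon'\qquad\text{for } q\in\partial_\epsilon G(x),\ q'\in\partial_{\epsilon'}G(x').
\end{equation}
Under Assumption~\ref{ass:2}, the definition also yields
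\begin{equation}\label{eq:transport}
q\in\partial_\epsilon G(x)\quad\Longrightarrow\quad\norm q\le M\ \text{ and }\ q\in\partial_{\epsilon+2M\norm{x'-x}}G(x')\ \text{ for all }x'.
\end{equation}

\begin{definition}
An $\epsilon$-selection for the step size $\gamma$ is a Borel map $S:\bbR^d\to\bbR^d$ such that $(z-S(z))/\gamma\in\partial_\epsilon G(S(z))$ for all $z$.
\end{definition}

This is the notion of inexactness in \cite{EKS}. It is certified by a duality gap of at most $\epsilon$ in the proximal problem \cite{VSBV}. Given $\epsilon$-selections $S_0,S_1,\dots$ and independent standard Gaussian vectors $\xi^k$, inexact PGLA is the chain
\begin{equation}\label{eq:chain}
X^{k+2/3}=X^k-\gamma\nabla F(X^k)+\sqrt{2\gamma}\,\xi^k,\qquad X^{k+1}=S_k(X^{k+2/3}).
\end{equation}
We put $\mu^k=\Law(X^k)$, and write $\tilde X^k,\tilde\mu^k$ for the same chain with another initial distribution. The fixed step size bound of \cite{EKS} takes the following form in our setting.

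\begin{theorem}[\cite{EKS}]\label{thm:EKS}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold and let $\gamma\le1/L$. Then
\[
\calW_2^2(\mu^k,\mu^\ast)\le(1-\lambda\gamma)^k\calW_2^2(\mu^0,\mu^\ast)+\frac{\gamma(2Ld+M^2)+2\epsilon}{\lambda}.
\]
\end{theorem}

We will use two standard facts. The map $I-\gamma\nabla F$ is $(1-\lambda\gamma)$-Lipschitz for $\gamma\le1/L$, and
\begin{equation}\label{eq:gaussTV}
\tv{\mathrm N(x,2tI)-\mathrm N(x',2tI)}\le\norm{x-x'}/\sqrt{4\pi t}.
\end{equation}

\subsection{Small Tolerances and Reflection Coupling}\label{sec:small}
For small $\epsilon$, the discrete reflection coupling of \cite{EM,DD} is sufficient. It allows constraints and large steps.

\begin{proposition}\label{prop:small}
Let Assumption~\ref{ass:1} hold, $\gamma\le1/L$ and $\epsilon\le1/5$. If $X^0=x$ and $\tilde X^0=\tilde x$, then $\tv{\mu^k-\tilde\mu^k}^2\le(1-\lambda\gamma)^k\norm{x-\tilde x}/\sqrt\gamma$ for all $k\ge1$.
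\end{proposition}

\begin{proof}
Suppose the two chains are at distance $\sqrt{8\gamma}\,r$ after a gradient step. Generate the noise by Brownian motions that are mirror images until the two paths meet. The distance becomes $\sqrt{8\gamma}\,B_1$, where $B$ is a real Brownian motion started at $r$ and absorbed at $0$. By \eqref{eq:monotone}, $\norm{S_k(z)-S_k(z')}^2\le\norm{z-z'}^2+4\gamma\epsilon$. So the squared distance after the proximal step is at most $8\gamma(B_1^2+\epsilon/2)\one_{B_1>0}$. With $\Theta(t):=\bbE[B_t^{-3/2};B_t>0]$, concavity and It\^o's formula give
\[
\bbE\big[(B_1^2+\epsilon/2)^{1/4};B_1>0\big]\le\bbE B_1^{1/2}+\frac\epsilon8\Theta(1)\le r^{1/2}-\frac18\int_0^1\Theta(t)\rmd t+\frac\epsilon8\Theta(1).
\]
Write $b^{-3/2}=c\int_0^\infty be^{-ub^2}u^{1/4}\rmd u$. On the odd functions $be^{-ub^2}$, the absorbed semigroup acts as the heat semigroup. Substituting $v=u/(1+2ut)$, we get
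\[
\Theta(t)=cr\int_0^{1/(2t)}e^{-vr^2}(1-2vt)^{-3/4}v^{1/4}\rmd v .
\]
The mean of $(1-2v)^{-3/4}$ with respect to $v^{1/4}\rmd v$ on $[0,\frac12]$ is at most $5$. By Chebyshev's integral inequality, $\Theta(1)\le5cr\int_0^{1/2}e^{-vr^2}v^{1/4}\rmd v\le5\Theta(t)$ for $t\le1$. Hence $\bbE\norm{X^k-\tilde X^k}^{1/2}$ contracts by $(1-\lambda\gamma)^{1/2}$ in each step. In the last step, apply \eqref{eq:gaussTV} and $\min(1,a)\le\sqrt a$.
\end{proof}

\begin{remark}
In continuous time, \eqref{eq:monotone} allows a repulsive drift $2\epsilon/r$ between two copies at distance $r$. Near $r=0$, the comparison process for reflection coupling is then a multiple of a Bessel process of dimension $1+\epsilon/2$. It does not reach zero if $\epsilon\ge2$, so general tolerances require a different method.
\end{remark}

\section{Convergence Theory}\label{sec:theory}
We first state the Harnack inequality in continuous time and prove it with the help of four lemmata. We then transfer it to the chain \eqref{eq:chain}.

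\subsection{Diffusions Driven by Inexact Subgradients}
Let $V:\bbR^d\to\bbR$ be smooth and convex with $\nabla^2V\preceq L_VI$, and let $\pi=e^{-V}\rmd x$ be a probability measure. The constant $L_V$ serves only to justify computations. We call
\[
Z_t=Z_0-\int_0^tp_r\rmd r+\sqrt2\,W_t
\]
an \emph{$\epsilon$-diffusion} for $V$ if $W$ is a Brownian motion in some filtration, $Z$ is adapted, $p$ is progressively measurable, and $p_t\in\partial_\epsilon V(Z_t)$ for all $t$. Let $m_T:=T^{-1}\rmd t\otimes\pi$ on $[0,T]\times\bbR^d$.

\begin{theorem}[Weak Harnack inequality]\label{thm:harnack}
Let $\epsilon>0$ and let $Z$ be an $\epsilon$-diffusion for $V$ with $\calW_2^2(\Law(Z_0),\pi)\le e^{-10}T$. Then every Borel set $E$ with $m_T(E)>1/4$ satisfies
\[
\frac1T\int_0^T\bbP\big((t,Z_t)\in E\big)\rmd t\ \ge\ \kappa_\epsilon:=\exp(-e^{5\epsilon+11}).
\]
\end{theorem}

We will study the Moreau envelopes $w_s$ of the value function of a controller who tries to avoid $E$. They are almost supersolutions for the \emph{exact} Langevin generator, and we show that the defect is small at some scale $s$. At this scale, $w_s$ coincides with an almost subsolution outside a small set. This allows us to invert the envelope and to carry information back to most points of the space.

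\subsection{Auxiliary Results on Moreau Envelopes}
The process $Z_{Tt}/\sqrt T$ is an $\epsilon$-diffusion for the rescaled potential, so we take $T=1$ and write $m=m_1$. Let $\calA=\Delta-\inpro{\nabla V}{\nabla}$. Its semigroup $P_t$ is symmetric in $L^2(\pi)$, has transition densities, and satisfies $\norm{\nabla P_th}_\infty\le t^{-1/2}\norm h_\infty$ \cite{BGL}. For bounded measurable $h$ on $[0,1]\times\bbR^d$, put
\[
\calR h(t,\cdot):=-\int_t^1P_{r-t}h(r,\cdot)\rmd r .
\]
This function is bounded, continuous, and $C^1$ in space with bounded gradient. It solves $(\partial_t+\calA)\calR h=h$ in $L^2(m)$, and $\int\calR h(0,\cdot)\rmd\pi=-\int h\rmd m$. The functions $\calR h$ with $\norm h_\infty\le1$ are locally equicontinuous. Hence weak-$\ast$ convergence $h_j\to h$ in $L^\infty$ implies $\calR h_j\to\calR h$ locally uniformly.

Call $u:[0,1]\times\bbR^d\to\bbR$ \emph{regular} if it is bounded, Lipschitz, of class $C^{1,2}$, and $u(1,\cdot)=0$. For such $u$ and $s>0$, define
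\[
w_s(t,y):=\min_x\Big\{u(t,x)+\frac{\norm{x-y}^2}{2s}\Big\},\qquad\bar w_s:=\int w_s(0,\cdot)\rmd\pi .
\]
The function $w_s$ is Lipschitz, and semiconcave in $y$. Wherever it is differentiable, the minimizer $x_s(t,y)$ is unique. Let $\nu_s$ be the image of $m$ under $(t,y)\mapsto(t,x_s(t,y))$. Let $A_s$ be the set of $(t,x)$ at which $I+s\nabla^2u\succ0$ and
\[
u(t,x')\ge u(t,x)+\inpro{\nabla u(t,x)}{x'-x}-\frac{\norm{x'-x}^2}{2s}\qquad\text{for all }x' .
\]
The inequality says that $x$ is a minimizer for $y=x+s\nabla u(t,x)$. The sets $A_s$ decrease in $s$. On $A_s$ we define
\[
I_s(t,x):=s\,\partial_tu+\log\det(I+s\nabla^2u)+V(x)-V(x+s\nabla u).
\]
For fixed $(t,x)$, this is a smooth \emph{concave} function of $s$ with $I_0=0$. We denote its derivative by $I_s'$. Concavity, the bound $\log\det(I+B)\le\operatorname{tr}B$ and the definition of $\partial_\epsilon V$ give
\begin{equation}\label{eq:Ibound}
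sI_s'\le I_s\le s\big(\partial_tu+\Delta u-\inpro p{\nabla u}\big)+\epsilon\qquad\text{for all }\epsilon\ge0,\ p\in\partial_\epsilon V(x).
\end{equation}

\begin{lemma}\label{lem:jacobian}
If $u$ is regular, then
\begin{equation}\label{eq:jacobian}
\nu_s=\one_{A_s}\,e^{I_s-s\partial_tu}\,m,\qquad\int\partial_tu\rmd\nu_s=-\bar w_s .
\end{equation}
Moreover, $(\partial_t+\calA)w_s\le g_s$ in distributions, where $g_s(t,y):=I_s'(t,x_s(t,y))_+$.
\end{lemma}

\begin{proof}
Fix $t$ and let $\Phi(x)=x+s\nabla u(t,x)$. Every minimizer $x$ for $y$ satisfies $\Phi(x)=y$ and $\nabla\Phi(x)\succeq0$. The critical values of the $C^1$ map $\Phi$ form a null set. So almost every $y$ has exactly one preimage in the $t$-slice of $A_s$, namely $x_s(t,y)$. The area formula gives the first identity. By the envelope theorem, $\partial_tw_s(t,y)=\partial_tu(t,x_s(t,y))$ almost everywhere. Integrating this and using $w_s(1,\cdot)=0$ gives the second identity.

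Near almost every $y$, the map $x_s(t,\cdot)$ is a local inverse of $\Phi$. There, $\nabla w_s=\nabla u$ and $\nabla^2w_s=\nabla^2u\,(I+s\nabla^2u)^{-1}$, with the right hand sides evaluated at $x_s$. Thus $(\partial_t+\calA)w_s=I_s'(t,x_s)$ almost everywhere. The singular part of $\Delta w_s$ is nonpositive by semiconcavity.
\end{proof}

The next lemma bounds the defect $g_s$ over all scales together. It is the source of the double exponential.

\begin{lemma}\label{lem:scales}
Let $\epsilon>0$, and let $u\ge0$ be regular with $I_s\le\epsilon$ on $A_s$ for all $s>0$. Then there is a function $b\ge0$ such that
\[
s\int g_s\rmd m\le2b(s)+\tfrac12s\bar w_s\quad\text{for all }s>0,\qquad\int_0^\infty b(s)\frac{\mathrm ds}s<e^{5\epsilon}.
\]
\end{lemma}

\begin{proof}
Let $J:=s\int g_s\rmd m=\int s(I_s')_+\rmd\nu_s$, and note that $sI'_s\le\epsilon$. Put $\sigma=s/(4\epsilon)$, $B=\{\sigma\partial_tu\ge-1\}$ and $b(s):=\int_Bs(I_s')_+\rmd\nu_s$. By \eqref{eq:jacobian} and Fubini's theorem,
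\[
\int_0^\infty b(s)\frac{\mathrm ds}s\le e^{4\epsilon}\int\!\!\int_0^\infty\one_{A_s}(I_s')_+e^{I_s}\rmd s\rmd m\le e^{4\epsilon}(e^\epsilon-1).
\]
Indeed, by concavity $e^{I_s}$ increases only on an initial interval of values of $s$, starting from $1$ and staying below $e^\epsilon$.

It remains to bound the contribution of $B^c$. We use \eqref{eq:jacobian} at the scale $s+\sigma$, together with $\bar w_{s+\sigma}\le\bar w_s$, $A_{s+\sigma}\subset A_s$ and $I_{s+\sigma}\le I_s+\sigma I_s'$:
\begin{align*}
1-\sigma\bar w_s&\le\int(1+\sigma\partial_tu)\rmd\nu_{s+\sigma}\le\int_Be^{\sigma\partial_tu}\rmd\nu_{s+\sigma}\\
&=\int_{B\cap A_{s+\sigma}}e^{I_{s+\sigma}-s\partial_tu}\rmd m\le\int_Be^{\sigma I_s'}\rmd\nu_s\le\nu_s(B)+\frac{2\sigma}sJ .
\end{align*}
The last step holds because $\sigma I_s'\le1/4$. Hence $\nu_s(B^c)\le(2J+s\bar w_s)/(4\epsilon)$, and
\[
J\le b(s)+\epsilon\,\nu_s(B^c)\le b(s)+J/2+s\bar w_s/4 .\qedhere
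\]
\end{proof}

We now construct the subsolution. The following is a parabolic counterpart of the obstacle decompositions in \cite{OSS,CCLZ}, proved by the classical bounded penalization of Lewy and Stampacchia.

\begin{lemma}\label{lem:obstacle}
Let $w\ge0$ be bounded and Lipschitz with $w(1,\cdot)=0$. Suppose that $(\partial_t+\calA)w\le g$ in distributions for a bounded $g\ge0$. Then for each $s>0$ there is a bounded $h\ge-1/s$ such that $v=\calR h$ satisfies
\[
0\le v\le w,\qquad m(v<w)\le s\int g\rmd m+s\int w(0,\cdot)\rmd\pi .
\]
\end{lemma}

\begin{proof}
Let $\vartheta_j(r)=\min\{1,(1-jr)_+\}$. Picard iteration gives a bounded solution of
\[
v_j=\calR h_j,\qquad h_j=(g+1/s)\,\vartheta_j(w-v_j)-1/s .
\]
Let $\zeta$ be either $v_j-w$ or $-v_j-1/j$. Then $\zeta(1,\cdot)\le0$, and $(\partial_t+\calA)\zeta$ is bounded below by $h_j-g$ or $-h_j$, respectively. On $\{\zeta>0\}$, this lower bound equals $0$ in the first case and $1/s$ in the second. Testing with $\zeta_+$ in $L^2(\pi)$ shows that $\int\zeta_+^2\rmd\pi$ is nondecreasing in $t$. So $\zeta\le0$, that is, $-1/j\le v_j\le w$.

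Since $h_j\le g-s^{-1}\one_{\{w-v_j\ge1/j\}}$ and $\int h_j\rmd m=-\int v_j(0,\cdot)\rmd\pi\ge-\int w(0,\cdot)\rmd\pi$, the claimed bound holds for $m(w-v_j\ge1/j)$. The $h_j$ are uniformly bounded. Take a weak-$\ast$ limit $h$ along a subsequence and apply Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem:reverse}
Let $v=\calR h\ge0$ with $h\ge-1/s$ bounded. Let $\Omega\subset[0,1]\times\bbR^d$ be relatively open with $m(\Omega)\le e^{-8}$. Then for all $(t,x)$ outside a set of $m$-measure at most $1/4$, the function $y\mapsto v(t,y)-\norm{y-x}^2/(2s)$ has a maximizer with $(t,y)\notin\Omega$.
\end{lemma}

\begin{proof}
Choose uniformly bounded $h_j\in C_c^\infty((0,1)\times\bbR^d)$ with $h_j\ge-1/s$ and $h_j\to h$ almost everywhere. The functions $u_j=-\calR h_j$ are regular, uniformly bounded, and converge to $-v$ locally uniformly. By \eqref{eq:Ibound} with $\epsilon=0$, they satisfy $I_s\le1$. Let $\nu^j$ be the measure $\nu_s$ belonging to $u_j$. Then \eqref{eq:jacobian} gives
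\[
\KL(\nu^j,m)=\int(I_s-s\partial_tu_j)\rmd\nu^j\le1+s\int u_j(0,\cdot)\rmd\pi\le1+o(1).
\]
On the other hand, $\KL(\nu^j,m)\ge\nu^j(\Omega)\log(1/m(\Omega))-\log2$. Therefore $\limsup_j\nu^j(\Omega)\le(1+\log2)/8<1/4$. If all maximizers belonging to $(t,x)$ lie in the open set $\Omega$, then for large $j$ the same holds with $-u_j$ in place of $v$. Fatou's lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harnack}]
By inner regularity, we may assume that $E$ is a compact subset of $(0,1)\times\bbR^d$. It is then enough to show
\[
U:=\bbE\int_0^1f(t,Z_t)\rmd t\ge\kappa_\epsilon
\]
for every $f\in C_c^\infty((0,1)\times\bbR^d)$ with $0\le f\le1$ and $f=1$ on $E$.

\emph{Step 1: the value function.} By the formula for the support function of the $\epsilon$-subdifferential \cite{Zalinescu},
\[
\calH(x,\xi):=\max_{p\in\partial_\epsilon V(x)}\inpro{p-\nabla V(x)}\xi=\inf_{r>0}\frac{V(x+r\xi)-V(x)-r\inpro{\nabla V(x)}\xi+\epsilon}r .
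\]
This function is $\sqrt{2\epsilon L_V}$-Lipschitz in $\xi$ and $2L_V\norm\xi$-Lipschitz in $x$. By the gradient bound for $P_t$, Picard iteration yields a solution of
\[
(\partial_t+\calA)u=\calH(x,\nabla u)-f,\qquad u(1,\cdot)=0,
\]
on $[-1,1]\times\bbR^d$ with $u$ and $\nabla u$ bounded. It vanishes near $t=1$, and it is of class $C^{1,2}$ by interior $L^p$ and Schauder estimates. Both $u$ and its differences in time solve linear equations whose drift differs from $-\nabla V$ by a bounded field. The maximum principle gives $u\ge0$ and $|\partial_tu|\le\norm{\partial_tf}_\infty$ on $[0,1]\times\bbR^d$. So $u$ is regular, and
\begin{equation}\label{eq:hjb}
\min_{p\in\partial_\epsilon V(x)}\big\{\partial_tu+\Delta u-\inpro p{\nabla u}\big\}=-f .
\end{equation}
By \eqref{eq:Ibound}, we have $I_s\le\epsilon$ and $g_s\le\epsilon/s$ for all $s$. It\^o's formula gives $\bbE u(0,Z_0)\le U$. Coupling $Z_0$ optimally with $\pi$, we obtain, with $\eta:=e^{-10}$,
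\[
s\bar w_s\le sU+\eta/2 .
\]

\emph{Step 2: a good scale.} Fix $U'>U$ and let $a=e^{5\epsilon}/\eta$. By Lemma~\ref{lem:scales}, there is $s\in[e^{-a}\eta/U',\eta/U']$ with $b(s)\le\eta$. For this $s$ we have $s\bar w_s\le3\eta/2$. Lemma~\ref{lem:obstacle}, applied to $w_s$ and $g_s$, gives a function $v$ such that the open set $\Omega=\{v<w_s\}$ satisfies
\[
m(\Omega)\le2b(s)+\tfrac32s\bar w_s\le\tfrac{17}4\eta\le e^{-8}.
\]

\emph{Step 3: touching.} By Lemma~\ref{lem:reverse}, for $(t,x)$ in a set of measure at least $3/4$, we have $0<t<1$ and there is a maximizer $y$ of $v(t,\cdot)-\norm{\cdot-x}^2/(2s)$ with $v(t,y)=w_s(t,y)$. Fix such a point, and let $x_\ast$ attain the minimum in $w_s(t,y)$. The function
\[
\varphi(t',y'):=u(t',y'+x_\ast-y)+\norm{x_\ast-y}^2/(2s)
\]
satisfies $\varphi\ge w_s\ge v$, with equality at $(t,y)$. Hence
\[
(y-x)/s=\nabla v(t,y)=\nabla u(t,x_\ast)=(y-x_\ast)/s,
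\]
so $x_\ast=x$. Since $v=\calR h$ with $h\ge-1/s$, we have $\varphi(t,y)\le P_r\varphi(t+r,\cdot)(y)+r/s$ for small $r>0$. Thus $(\partial_t+\calA)\varphi(t,y)\ge-1/s$. Let $p$ attain the minimum in \eqref{eq:hjb} at $(t,x)$. By \eqref{eq:monotone}, applied to $V$,
\[
-\frac1s\le(\partial_t+\calA)\varphi(t,y)=-f(t,x)+\frac{\inpro{p-\nabla V(y)}{y-x}}s\le-f(t,x)+\frac\epsilon s .
\]
So $f\le(1+\epsilon)/s$ on a set of measure at least $3/4$. This set meets $E$, and therefore $s\le1+\epsilon$. It follows that $U'\ge\eta e^{-a}/(1+\epsilon)\ge\kappa_\epsilon$. Now let $U'\downarrow U$.
\end{proof}

\subsection{Nonasymptotic Convergence in Total Variation}
We can now state the main result on the algorithm.

\begin{theorem}[Arbitrary tolerances]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, let $\epsilon\ge0$, and suppose that
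\[
\gamma\le\frac\lambda{\ell\Lambda^2d},\qquad\text{where }\ \ell:=C_0e^{5\epsilon}.
\]
Let $S_0,S_1,\dots$ be arbitrary $\epsilon$-selections.
\begin{enumerate}[label=(\roman*)]
\item If $\mu^0$ and $\tilde\mu^0$ are within $\calW_2$-distance $r$ of $\mu^\ast$, then for all $k$,
\begin{equation}\label{eq:main}
\tv{\mu^k-\tilde\mu^k}\le2\exp\Big(-e^{-\ell}\big[\lambda\gamma k-\log(1+\lambda r^2)\big]\Big).
\end{equation}
\item If all $S_k$ are equal, the chain has a unique stationary distribution $\mu^\infty$. It satisfies $\calW_2^2(\mu^\infty,\mu^\ast)\le(1+2\epsilon)/\lambda$, so (i) applies with $\tilde\mu^k=\mu^\infty$.
\end{enumerate}
\end{theorem}

Rescaling space by $\sqrt\lambda$ leaves $\epsilon$ unchanged, so we assume $\lambda=1$. Then $\Lambda\ge L\ge1$. Throughout, $C_0$ is taken sufficiently large. Set
\[
R^2:=2+2\epsilon,\qquad N:=\lceil16e^{10}R^2/\gamma\rceil,\qquad T:=N\gamma,\qquad\beta:=\kappa_{\epsilon+1}/20,
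\]
and let $\calB:=\{\mu:\calW_2(\mu,\mu^\ast)\le R\}$. Theorem~\ref{thm:EKS} gives
\begin{equation}\label{eq:drift}
\calW_2^2(\mu^k,\mu^\ast)\le e^{-\gamma k}\calW_2^2(\mu^0,\mu^\ast)+R^2-1 .
\end{equation}
We also need the following implication for probability measures $\nu,\nu'$:
\begin{equation}\label{eq:condition}
\nu'\le2\nu,\quad\calW_2(\nu,\mu^\ast)\le\sqrt2R\qquad\Longrightarrow\qquad\calW_2(\nu',\mu^\ast)\le3R .
\end{equation}
To see it, reweight an optimal coupling of $\nu$ and $\mu^\ast$ by $\mathrm d\nu'/\mathrm d\nu$. This gives a probability measure $\rho\le2\mu^\ast$ with $\calW_2(\nu',\rho)\le2R$. Talagrand's inequality for $1$-strongly log-concave measures \cite{BGL} gives $\calW_2^2(\rho,\mu^\ast)\le2\KL(\rho,\mu^\ast)\le2\log2\le R^2$.

\begin{lemma}\label{lem:block}
If $\mu^0,\tilde\mu^0\in\calB$, then $\tv{\mu^N-\tilde\mu^N}\le1-\beta$.
\end{lemma}

\begin{proof}
Fix a Borel function $\phi:\bbR^d\to[0,1]$. We show that, after possibly replacing $\phi$ by $1-\phi$, we have $\int\phi\rmd\mu^N\ge\beta$ for \emph{all} $\mu^0\in\calB$. This implies the lemma.

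Let $x^\ast$ minimize $F+G$. Integration by parts and strong convexity give $\int\norm{x-x^\ast}^2\rmd\mu^\ast\le d$. So the event $\norm{X^0-x^\ast}^2\le4(R^2+d)$ has probability at least $1/2$. We condition on it, and must then prove $\bbE\phi(X^N)\ge2\beta$. By \eqref{eq:condition}, the conditioned law is within distance $3R$ of $\mu^\ast$.

Let $V$ be the convolution of $F+G$ with a centred Gaussian of small variance. It is smooth and convex with bounded Hessian. We choose the variance so that $0\le V-F-G\le1/4$ and $\calW_2(\pi,\mu^\ast)\le1/2$, where $\pi\propto e^{-V}$.

\emph{Step 1: interpolation.} Let $q^0$ be the subgradient of $G$ at $X^0$ of least norm, and let $q^{k+1}=(X^{k+2/3}-X^{k+1})/\gamma$. Put $p^k=\nabla F(X^k)+q^k$ and write $\sqrt\gamma\,\xi^k=W_{(k+1)\gamma}-W_{k\gamma}$. The process
\[
Z_t:=X^k+\gamma q^k-(t-k\gamma)p^k+\sqrt2\,(W_t-W_{k\gamma}),\qquad k=\lfloor t/\gamma\rfloor,
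\]
is continuous, with $Z_{(k+1)\gamma}=X^{k+2/3}$ and $\calW_2(\Law(Z_0),\pi)\le4R$. Let $\tau$ be the first time at which
\[
\norm{X^k-x^\ast}^2\ge\frac1{4\gamma L^2}\qquad\text{or}\qquad\norm{W_t-W_{k\gamma}}^2\ge\frac1{162\Lambda}.
\]
For $t<\tau$, we have $\norm{p^k}\le L\norm{X^k-x^\ast}+2M\le\gamma^{-1/2}$, and hence $\delta:=\norm{Z_t-X^k}\le\frac13\Lambda^{-1/2}$. By smoothness of $F$ and \eqref{eq:transport}, $p^k$ is a subgradient of $F+G$ at $Z_t$ with error at most $\epsilon+L\delta^2/2+2M\delta\le\epsilon+3/4$. Thus $p^k\in\partial_{\epsilon+1}V(Z_t)$. Continuing with the drift $-\nabla V$ after time $\tau$, we see that $Z$ agrees up to $\tau$ with an $(\epsilon+1)$-diffusion to which Theorem~\ref{thm:harnack} applies.

\emph{Step 2: the stopping time.} Since $-\nabla F(x^\ast)\in\partial G(x^\ast)$, \eqref{eq:monotone} gives
\[
\norm{X^{k+1}-x^\ast}^2\le\norm{(I-\gamma\nabla F)(X^k)-(I-\gamma\nabla F)(x^\ast)+\sqrt{2\gamma}\,\xi^k}^2+2\gamma\epsilon .
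\]
For fixed $z$, we have $\bbE\exp(\frac14\norm{z+\sqrt{2\gamma}\xi^k}^2)=(1-\gamma)^{-d/2}\exp\big(\frac{\norm z^2}{4(1-\gamma)}\big)$. It follows that $\exp(\frac14\norm{X^k-x^\ast}^2-k\gamma(d+\epsilon))$ is a supermartingale. Apply the maximal inequality to it, and in each step to the submartingale $\exp(\norm{W_t-W_{k\gamma}}^2/(4\gamma))$. With $a:=1/(\gamma\Lambda)\ge\ell\Lambda d$, this yields
\[
\bbP(\tau<T)\le\exp\Big(R^2+d+T(d+\epsilon)-\frac{\ell d}{16}\Big)+N2^{d/2}e^{-a/648}.
\]
Here $T=O(1+\epsilon)$, $d\le a/\ell$ and $N=T\Lambda a\le a^2$. So for large $C_0$, the right hand side is at most $2e^{-\ell/1000}\le\kappa_{\epsilon+1}/2$.

\emph{Step 3: conclusion.} Let $\phi_k(x)=\bbE[\phi(X^N)\mid X^k=x]$. For $k=\lfloor t/\gamma\rfloor<N$ and $t'=(k+1)\gamma-t$, define
\[
h(t,z):=\bbE\,\phi_{k+1}\big(S_k(z+\sqrt{2t'}\,\xi^k)\big),\qquad E:=\{h\ge1/2\}.
\]
These objects do not depend on $\mu^0$. Replacing $\phi$ by $1-\phi$ if necessary, we have $m_T(E)\ge1/2$. The conditional expectation of $\phi(X^N)$ given the past up to time $t$ is $h(t,Z_t-t'p^k)$. For $t<\tau$, it is at least $h(t,Z_t)-3/10$, by \eqref{eq:gaussTV} and $\norm{p^k}\le\gamma^{-1/2}$. Averaging over $t$ and using Theorem~\ref{thm:harnack}, we get
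\[
\bbE\phi(X^N)\ge\frac1{5T}\int_0^T\bbP\big((t,Z_t)\in E,\ t<\tau\big)\rmd t\ge\frac{\kappa_{\epsilon+1}-\bbP(\tau<T)}5\ge2\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $\mu^0,\tilde\mu^0\in\calB$. By Lemma~\ref{lem:block}, $\mu^N$ and $\tilde\mu^N$ have a common part of mass $\beta$. Removing it gives $\mu^N-\tilde\mu^N=(1-\beta)(\nu-\tilde\nu)$ with probability measures $\nu\le2\mu^N$ and $\tilde\nu\le2\tilde\mu^N$. By \eqref{eq:drift} and \eqref{eq:condition}, both are within distance $3R$ of $\mu^\ast$. Since $9R^2e^{-T}\le1$, another $N$ steps take them back into $\calB$. All these estimates hold for any sequence of selections. We can therefore iterate and obtain $\tv{\mu^{2jN}-\tilde\mu^{2jN}}\le(1-\beta)^j$.

General initial laws are in $\calB$ after $k_0=\lceil\gamma^{-1}\log(1+r^2)\rceil$ steps. For $k<k_0$, \eqref{eq:main} is trivial. For $k\ge k_0$, since the total variation distance is nonincreasing in $k$,
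\[
\tv{\mu^k-\tilde\mu^k}\le(1-\beta)^{\lfloor(k-k_0)/(2N)\rfloor}\le2\exp\Big(-\frac\beta{2T}\big[\gamma k-\log(1+r^2)\big]\Big).
\]
As $\beta/(2T)\ge e^{-\ell}$, this proves (i).

For (ii), apply (i) with a point mass $\mu^0$ and $\tilde\mu^0=\mu^1$. Then $(\mu^k)$ is Cauchy in total variation, and its limit $\mu^\infty$ is stationary. The Wasserstein bound follows from \eqref{eq:drift} and lower semicontinuity. By (i), the chain converges to $\mu^\infty$ from every starting point, which gives uniqueness.
\end{proof}

\section{A Slowly Mixing Example}\label{sec:lower}
By analogy with the Holley--Stroock principle, one might expect the true slowdown to be $e^{O(\epsilon)}$. We show that it is doubly exponential, even for denoising with a weighted $\ell^1$ prior.

\begin{theorem}\label{thm:lower}
For every sufficiently large $\epsilon$, there are a dimension $d\le e^{\epsilon/620}$, weights $a_i>0$ and a point $x_0$ with $\norm{x_0}\le1$ such that the following holds for
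\[
F(x)=\tfrac12\norm x^2,\qquad G(x)=\sum_{i=1}^da_i|x_i| .
\]
For every sufficiently small $\gamma$, there is an $\epsilon$-selection $S$ such that the chains \eqref{eq:chain} with $S_k=S$, started at $x_0$ and $-x_0$, satisfy
\[
\tv{\mu^k-\tilde\mu^k}\ge1/2\qquad\text{whenever }\ \gamma k\le\exp(e^{\epsilon/700}).
\]
\end{theorem}

In this example $\lambda=L=1$, and the term $\log(1+\lambda r^2)$ in \eqref{eq:main} is $O(\epsilon)$. The exact algorithm forgets these two starting points in $O(1/\gamma)$ steps \cite{AT}.

The construction stores one bit in the state. Each coordinate relaxes much faster than the previous one. A coordinate that is unusually large passes its sign to all later indices, up to the next large coordinate, and the bit is the majority of these signs. The selection answers a fluctuation of the wrong sign by pushing faster coordinates to the right sign. It pushes only two coordinates at a time, which costs a tolerance $O(\log d)$, whereas reversing the majority requires it to fail on the order of $d$ times.

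\subsection{Construction of the Inexact Subgradients}
Let $d=\lfloor e^{(\epsilon-1)/620}\rfloor$. All inequalities below are meant for sufficiently large $d$. Set
\[
K=d^5,\qquad\theta=13\log K,\qquad H=31\log K,\qquad a_i=K^{i/2},\qquad y_i=a_ix_i .
\]
Call an index $i$ \emph{low} if $y_i<1-\theta$, and \emph{high} if $y_i\ge\theta+1$. Let $l$ be the largest low index, with $l=0$ if there is none. Let $j^\ast$ be the smallest high index greater than $l$, with $j^\ast=d$ if there is none. Call $i$ \emph{pushed} if $i\in\{j^\ast-1,j^\ast\}$ and $0\le y_i<H$. Define
\[
q^+_i(x):=\begin{cases}-a_i&\text{if $i$ is pushed},\\ a_i\sign(y_i)&\text{otherwise.}\end{cases}
\]
Since $|q_i^+|\le a_i$ and $G(x)-\inpro{q^+(x)}x\le4H\le\epsilon-1$, we have $q^+(x)\in\partial_{\epsilon-1}G(x)$. Consider the diffusion
\begin{equation}\label{eq:sde}
\mathrm dZ_t=-(Z_t+q^+(Z_t))\rmd t+\sqrt2\rmd W_t .
\end{equation}
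In the variables $y$, its generator is $K\calL_1$, where
\[
\calL_i=\calA_i+K\calL_{i+1},\qquad\calL_{d+1}=0,\qquad\calA_i=\partial_i^2+b_i\partial_i,\qquad b_i=-q_i^+/a_i-K^{-i}y_i .
\]
We will use that $b_i\ge1$ if $y_i<0$, that $b_i\ge1/2$ if $i$ is pushed, that $b_i\ge-2$ if $y_i<H$, and that $b_i\ge-1-y_i$ if $y_i\ge H$.

\subsection{A Lyapunov Function}
We need three nonincreasing functions of one variable:
\[
\chi(y)=\cosh\big(\tfrac12\min(y,0)\big),\qquad\omega(y)=(1-y_+^2)_+^{d^2},\qquad\psi(y)=K^4\exp\int_y^{\theta+1}\varphi(r)\rmd r .
\]
Here $\varphi(r)=\frac14e^{3(r-\theta-1)}$ on $[\theta,\theta+1]$, extended continuously by constants. Let $c=e^{-3}/32$. From the definitions,
\begin{equation}\label{eq:sizes}
\chi\ge K^6\ \text{ on }(-\infty,1-\theta],\qquad\psi\ge K^4\ \text{ on }(-\infty,\theta+1],\qquad\psi\le K^5\chi,
\end{equation}
and $y\psi(y)\le1$ for $y\ge H$. Call $i$ \emph{neglected} if $y_i\in[0,H)\setminus[\theta,\theta+1]$ and $i$ is not pushed. Outside finitely many hyperplanes, we have
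\begin{align}
\calA_i\chi(y_i)&\le\tfrac12-\tfrac14\chi(y_i),\label{eq:chi}\\
\calA_i\omega(y_i\pm\theta)&\le32d^4\big(\omega(y_i\pm\theta)+2^{-d^2}\big),\label{eq:omega}\\
\calA_i\psi(y_i)&\le1-2c\,\psi(y_i)+K^5\one_{\{i\text{ neglected}\}}.\label{eq:psi}
\end{align}
Inequality \eqref{eq:chi} follows from $b_i\ge1$ for $y_i<0$. For \eqref{eq:omega}, use $\omega''+2|\omega'|\le8d^4(1-y^2)^{d^2-2}$ on $(0,1)$, and distinguish whether $1-y^2\ge1/2$. For \eqref{eq:psi}, note that $\calA_i\psi=(\varphi^2-\varphi'-b_i\varphi)\psi$. The bracket is at most $-\varphi/4\le-2c$ if $b_i\ge1/2$, and also on $(\theta,\theta+1)$, where $\varphi'=3\varphi$. If $i$ is neglected, then $\calA_i\psi+2c\psi\le\psi\le K^5$. If $y_i\ge H$, then $\calA_i\psi+2c\psi\le y_i\psi\le1$.

Set $U_{d+1}=D_{d+1}=1$ and define, for $i=d,\dots,1$,
\begin{align*}
U_i&:=\chi(y_i)+K^{-1}U_{i+1}+K^2\omega(y_i+\theta)D_{i+1},\\
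D_i&:=\psi(y_i)+K^{-1}U_{i+1}+K^2\omega(y_i-\theta)D_{i+1}.
\end{align*}
These functions depend only on $y_i,\dots,y_d$. Consider the open set $O:=\{x:D_1<K^{d/2}\}$.

\begin{lemma}\label{lem:disjoint}
The sets $O$ and $-O$ are disjoint.
\end{lemma}

\begin{proof}
Call $i\in\{0,\dots,d\}$ \emph{positive} if there is $1\le j\le i$ with $|y_j|>\theta$, and $y_j>0$ for the largest such $j$. Let $E_i=U_i$ if $i-1$ is positive, and $E_i=D_i$ otherwise. Then $E_1=D_1$ and $E_{d+1}=1$.

If $i$ is positive, then $E_i\ge K^{-1}E_{i+1}$. If $i\ge1$ is not positive, then either $i-1$ is positive and $y_i<-\theta$, or $i-1$ is not positive and $y_i\le\theta$. In both cases, $E_i\ge K^2E_{i+1}$. Hence $D_1\ge K^{2d-3n}$, where $n$ is the number of positive indices. No index is positive for both $y$ and $-y$, so $n\le d/2$ for one of them.
\end{proof}

\begin{lemma}\label{lem:lyapunov}
On $O$, outside finitely many hyperplanes, $\calL_1D_1\le2d+1$.
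\end{lemma}

\begin{proof}
Fix such a point. For $j\ge2$, we have $\chi(y_j)\le K^{j-1}D_1\le K^{2d}$. By \eqref{eq:sizes} and the recursion, $D_j\le K^{5d}$ for $j\ge2$.

Declare the index $1$ \emph{exposed}. Declare $i+1$ exposed if $i$ is low, or if $i$ is exposed and not high. Let $n_i=2(d-i)+3$ and $\Sigma_i=\sum_{j\ge i}\chi(y_j)$. We prove by downward induction that
\begin{align}
\calL_iU_i&\le n_i-cU_i-c\Sigma_i,\label{eq:U}\\
\calL_iD_i&\le n_i-cD_i\qquad\text{if $i$ is exposed}.\label{eq:D}
\end{align}
Both statements hold for $i=d+1$, and \eqref{eq:D} for $i=1$ implies the lemma.

Suppose they hold for $i+1$. Write $\omega$ for $\omega(y_i+\theta)$ when proving \eqref{eq:U}, and for $\omega(y_i-\theta)$ when proving \eqref{eq:D}. Put $Q=K^2\omega D_{i+1}$. In both cases, $\omega>0$ implies that $i+1$ is exposed. By \eqref{eq:omega} and the induction hypothesis,
\begin{align*}
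\calL_iQ&\le32d^4Q+32d^42^{-d^2}K^{5d+2}+K^3n_{i+1}\omega-cKQ\le1+K^3n_{i+1}\omega-2cQ,\\
\calL_i(K^{-1}U_{i+1})&=\calL_{i+1}U_{i+1}\le n_{i+1}-cK^{-1}U_{i+1}-c\Sigma_{i+1}.
\end{align*}
For \eqref{eq:U}, add \eqref{eq:chi} to these two inequalities, and use that $K^3n_{i+1}\omega\le\chi(y_i)/8$ by \eqref{eq:sizes}.

For \eqref{eq:D}, add \eqref{eq:psi} instead, and use that $K^3n_{i+1}\omega\le c\psi(y_i)$. This gives
\[
\calL_iD_i\le n_i-cD_i+K^5\one_{\{i\text{ neglected}\}}-c(\Sigma_{i+1}+Q).
\]
It remains to show $\Sigma_{i+1}+Q\ge K^6$ when $i$ is exposed and neglected. If some index greater than $i$ is low, then $\Sigma_{i+1}\ge K^6$. Otherwise $l<i$. Since $i$ is exposed, no index strictly between $l$ and $i$ is high, so $j^\ast\ge i$. Since $i$ is not pushed, in fact $j^\ast\ge i+2$. Thus neither $i$ nor $i+1$ is high. As $y_i\notin[\theta,\theta+1]$, we get $\omega=1$ and $Q\ge K^2\psi(y_{i+1})\ge K^6$.
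\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x_0$ be the point with $y=(H,0,\dots,0)$. Then $\norm{x_0}\le1$ and $D_1(x_0)\le2$. The function $D_1$ has a locally Lipschitz gradient, so the It\^o--Krylov formula applies to it. By Lemma~\ref{lem:lyapunov} and optional stopping, any solution of \eqref{eq:sde} started at $x_0$ leaves $O$ by time $e^d$ with probability at most
\[
K^{-d/2}\big(2+(2d+1)Ke^d\big)\le1/8 .
\]

Define $q(z)=q^+(z)$ for $z\in O$ and $q(z)=-q^+(-z)$ otherwise, and let $S(z):=z-\gamma q(z)$. Since $G$ is even, $q(z)\in\partial_{\epsilon-1}G(z)$. By \eqref{eq:transport}, $S$ is an $\epsilon$-selection whenever $2\gamma\sum_ia_i^2\le1$. The variables $Z^k=X^{k+2/3}$ satisfy
\[
Z^{k+1}=(1-\gamma)\big(Z^k-\gamma q(Z^k)\big)+\sqrt{2\gamma}\,\xi^{k+1}.
\]
Until they leave $O$, they agree with the solution of the same recursion with $q^+$ in place of $q$. For $X^0=x_0$, the interpolations of the latter are tight as $\gamma\to0$. Every limit is a Brownian motion with locally bounded drift, so it spends no time on the finitely many hyperplanes where $q^+$ is discontinuous. Hence every limit solves \eqref{eq:sde}.

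The paths that stay in $O$ during $[0,e^d]$ form an open set. By the portmanteau theorem, for all small $\gamma$ we have $\bbP(Z^k\in O\text{ for all }k\le e^d/\gamma)\ge3/4$. By Lemma~\ref{lem:disjoint} and symmetry, the chain started at $-x_0$ stays in the disjoint set $-O$ with the same probability. So the two laws of $Z^k$ are at total variation distance at least $1/2$. The same holds for $X^k$, because $Z^k$ is obtained from $X^k$ by a fixed Markov kernel. Finally, $d\ge e^{\epsilon/700}$ for large $\epsilon$.
\end{proof}

\section{Conclusion}
A bound on the duality gap of the proximal problem controls the mixing of inexact PGLA as well as its bias. For Lipschitz regularizers and small steps, the worst-case slowdown depends on the tolerance alone, and its iterated logarithm is of order $\epsilon$. We have not tried to match the constants $5$ and $1/700$. The lower bound uses an adversarial selection, and we do not claim that standard inner solvers behave in this way. Two cases are left open. For constrained problems, or for step sizes up to $1/L$, we have a dimension-free rate only when $\epsilon\le1/5$. Also, our results concern selections that depend on the current input only, and so do not cover inner solvers that are warm-started from the previous step.

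\end{document}
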